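# Nonemptiness of Higher-Order Variational Sets of Perturbation Maps: Sharp Dimension Bounds in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Higher-order sensitivity formulas in vector optimization relate sets that may be empty. We determine how often these sets must be nonempty in a prescribed direction. First, we prove that every continuous function on an interval has a right-hand Taylor expansion of order $m$, along some sequence, on a set of Hausdorff dimension at least $2^{1-m}$. A $C^1$ function attains this bound. Second, we consider a solid ordering cone and a continuous profile map with closed, nonempty, proper values, whose weak frontier has a graph of topological dimension $N$. Every prescribed nonzero direction then extends to an $m$th-order variation of the frontier on a set of dimension at least $N-1+2^{1-m}$. If the profile map has a convex graph and $m\ge2$, the bound is $N-1+2^{2-m}$. Both bounds are optimal for pointed cones. Finally, we treat constrained problems with continuous data and compact feasible sets.

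**Keywords** Nonsmooth vector optimization · Sensitivity analysis · Weak perturbation maps · Variational sets · Peano derivatives · Hausdorff dimension

**Mathematics Subject Classification:** 90C31, 49J53, 26A24, 28A78

## 1 Introduction

Stability theory asks whether the optimal values of a problem depend continuously on its parameters. Sensitivity theory asks for their rates of change. In vector optimization the optimal values form a frontier, so these rates are expressed through derivatives of set-valued maps. Contingent derivatives were used at first order in [2–4] and at second order in [5]. Anh and Khanh [1] treated all orders by means of the variational sets of [6], and [7] contains recent second-order results for solution maps. One reason given in [1] for choosing variational sets is that they exist under very weak assumptions. They are indeed nonempty when all lower-order directions vanish. In a nonzero direction, however, even a second-order tangent set can be empty [8], which has led to substitutes such as those in [9, 10]. It is therefore natural to ask on how much of a nonsmooth frontier higher-order analysis has anything to describe.

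Classical results answer this at low orders. By the Denjoy–Young–Saks theorem [11], a continuous function has a finite right derived number almost everywhere. By Alexandrov's theorem [12], a convex function has a second-order expansion almost everywhere. Higher-order theorems of Rademacher type, such as those of [13], assume pointwise bounds on the remainder. The closest work that we know for arbitrary continuous functions is by Agronsky, Bruckner, Laczkovich and Preiss [14]. They proved that a continuous function meeting every polynomial of degree at most $n$ in a finite set is $(n+1)$-convex or $(n+1)$-concave on some interval. This gives a dense set of points with a sequential expansion from one side or the other, but no lower bound on its dimension. Interpolation by smooth functions cannot supply such a bound: Olevskii [15] constructed a Lipschitz function that agrees with each $C^2$ function on at most a countable set.

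Our aim is to find the exact size guaranteed at every order. Suppose that the cone is solid and the profile map is continuous, with closed, nonempty, proper values. For each prescribed direction, we show that $m$th-order variations of its weak frontier exist on a set of codimension at most $1-2^{1-m}$. Thus stability alone yields sensitivity information of every order. For pointed cones this bound cannot be improved, even for $C^1$ frontiers, and convexity gains exactly one order. We also construct a $C^1$ Pareto frontier whose second-order variational sets are empty in all nonzero directions at almost every point.

The use of category arguments to reach convexity conditions of increasing order follows [14]. Here the argument is carried out on Cantor sets of positive measure, and we measure precisely how their gaps grow at each order.

The paper is organized as follows. Section 2 fixes the setting. Section 3 proves the one-dimensional theorem and its optimality. Section 4 deals with perturbation maps, and Sect. 5 with constrained problems. Section 6 contains concluding remarks.

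## 2 Preliminaries

Let $U,Y$ be normed spaces, $\Omega\subseteq U$ a nonempty open set, and $K\subsetneq Y$ a closed convex cone with nonempty interior. Fix $e\in\operatorname{int}K$ and a continuous linear functional $\lambda$ with $\lambda\ge0$ on $K$ and $\lambda(e)=1$. Put $Z=\ker\lambda$. If $Y$ is finite dimensional and $K$ is pointed, we take $\lambda>0$ on $K\setminus\{0\}$.

For $F:\Omega\rightrightarrows Y$, the map $F+K$ is its *profile map*. We write
$$G(u)=\operatorname{Min}_KF(u),\qquad S(u)=\operatorname{WMin}_K(F(u)+K),$$
where Min and WMin denote the sets of Pareto minima and weak minima. Thus $S$ is the weak perturbation map of the profile. Our assumption is:

**(A)** Each $F(u)+K$ is closed, nonempty and different from $Y$, and $F+K$ is continuous for the Hausdorff distance.

This holds if $F$ is Hausdorff continuous with nonempty compact values.

**Definition 2.1** ([6]) Let $(u_0,y_0)\in\operatorname{gr}S$. The *$m$th-order variational set* $V^m(S,u_0,y_0,v_1,\dots,v_{m-1})$ consists of all $v_m\in Y$ such that, for some $t_i\to0^+$ and $u_i\to u_0$,
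$$y_0+t_iv_1+\dots+t_i^mv_m+o(t_i^m)\in S(u_i).\tag{1}$$

**Definition 2.2** A *direction* is a pair $(d,a)\in U\times Y$ with $d\ne0$ or $a\notin\mathbb Re$. Let $\mathcal R_m(d,a)$ be the set of $(u_0,y_0)\in\operatorname{gr}S$ at which (1) holds with $u_i=u_0+t_id$, for some $t_i\to0^+$, some $v_1\in a+\mathbb Re$ and some $v_2,\dots,v_m\in Y$.

At such a point, $V^m(S,u_0,y_0,v_1,\dots,v_{m-1})$ is nonempty. So are the variational set of type 2 and the $m$th-order contingent derivative along the ray $u_0+td$; see [1, Remark 3.1]. Since $a$ matters only modulo $e$, we may assume $a\in Z$.

We use the standard scalarization of [16].

**Lemma 2.1** *Under* (A), *the function $\varphi(u,z)=\min\{t:z+te\in F(u)+K\}$ is finite and continuous on $\Omega\times Z$, and*
$$S(u)=\{z+\varphi(u,z)e:z\in Z\}.$$
*If $\operatorname{gr}(F+K)$ is convex, then $\varphi$ is convex.*

*Proof* Let $K$ contain the closed ball of radius $\rho>0$ about $e$, and put $P=F+K$. If $y\in P(u)$ and $\|y'-y\|\le\rho t$, then $y'+te\in P(u)$. As $\emptyset\ne P(u)\ne Y$, the set defining $\varphi$ is a closed half-line. The same observation gives
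$$\rho\,|\varphi(u,z)-\varphi(u',z')|\le\|z-z'\|+d_H(P(u),P(u')).$$
A point $y\in P(u)$ fails to be a weak minimum exactly when $y-te\in P(u)$ for some $t>0$. Finally, $\operatorname{gr}P$ is the epigraph of $\varphi$. □

For sets, $\dim$ means Hausdorff dimension, $\mathcal H^s$ is Hausdorff measure, and $|\cdot|$ is Lebesgue measure on $\mathbb R$. The constant $C$ may change from line to line.

## 3 Higher-Order Variations of Continuous Functions

**Definition 3.1** For a continuous function $g$ on an open interval, $R_m(g)$ is the set of points $x$ such that
$$g(x+h_i)=P(h_i)+o(h_i^m)$$
for some polynomial $P$ and some sequence $h_i\to0^+$.

**Theorem 3.1** *Let $g$ be continuous on a nonempty open interval, and let $m\ge1$. Then $\dim R_m(g)\ge2^{1-m}$. If $g$ is convex and $m\ge2$, then $\dim R_m(g)\ge2^{2-m}$.*

The proof needs some notation and five lemmas.

For a bounded measurable set $A\subset\mathbb R$, let $\operatorname{supp}A$ be the set of points all of whose neighborhoods meet $A$ in positive measure. A *gap* of a compact set is a bounded component of its complement. For $0<\sigma\le1$, let $\mathcal T(\sigma)$ be the family of nonempty compact sets $A=\operatorname{supp}A$ such that
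$$\sum_{I\text{ a gap of }A}|I|^s<\infty\quad\text{for some }s\in(0,\sigma).$$
Such gap sums go back to [17]. A *piece* of $A$ is a nonempty set $\operatorname{cl}(A\cap J)$, where $J$ is an open interval. Every piece of a member of $\mathcal T(\sigma)$ belongs to $\mathcal T(\sigma)$.

**Lemma 3.1** *Let $A\in\mathcal T(\sigma)$, and let $O$ be a union of open intervals $O_i$ with $\sum|O_i|^s<\infty$ for some $s\in(0,\sigma)$. If $|A\setminus O|>0$, then $\operatorname{supp}(A\setminus O)\in\mathcal T(\sigma)$.*

*Proof* Increase $s$ so that it also serves for $A$. Up to a null set, each new gap is the union of the old gaps and the intervals $O_i$ that it contains. Now use the subadditivity of $t\mapsto t^s$. □

For $n\ge1$, let $\mathcal M_n$ consist of the functions $f\in C^{n-1}(\mathbb R)$ for which $f^{(n-1)}(t)+Ct$ is nondecreasing for some $C$. Let $\mathcal L_n$ consist of those for which $f^{(n-1)}$ is Lipschitz. For $f\in C^{n-1}$ and $x<z$, put
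$$q_f(x,z)=\frac{n!}{(z-x)^n}\Big(f(z)-\sum_{i<n}\frac{f^{(i)}(x)}{i!}(z-x)^i\Big).$$
The order $n$ will be clear from the context. If $f\in\mathcal M_n$, Taylor's formula gives
$$q_f(x,z)=\frac n{(z-x)^n}\int_x^z(z-t)^{n-1}\,df^{(n-1)}(t).\tag{2}$$
In this case $f^{(n)}(x)$ exists for almost every $x$. At each such point, integration by parts shows that $q_f(x,z)\to f^{(n)}(x)$ as $z\downarrow x$, and that $q_f(t,x)\to f^{(n)}(x)$ as $t\uparrow x$.

Call $f$ *noncrossing on $A$* if, for every $x\in A$ and every polynomial $P$, there is $r>0$ such that $f-P$ does not take both positive and negative values on $A\cap(x,x+r)$. This property depends only on $f|_A$. It passes to subsets of $A$, and it is preserved by changing the sign of $f$ or adding a polynomial.

The next lemma turns a bound valid on a set of positive measure into a uniform bound on a set with small gaps.

**Lemma 3.2** *Let $f\in\mathcal M_n$ be noncrossing on $A\in\mathcal T(\sigma)$. Suppose that $f^{(n)}<b$ on a subset of $A$ of positive measure. Then some $B\in\mathcal T(\sigma)$, $B\subseteq A$, satisfies $q_f(x,z)\le b$ for all $x<z$ in $B$.*

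*Proof* The sets $B_c=\operatorname{supp}\{x\in A:f^{(n)}(x)<c\}$ increase with $c$. Choose $b_0<b$ with $B_{b_0}\ne\emptyset$, and put
$$E=\operatorname{cl}\{(x,c):b_0<c<b,\ x\in B_c\}.$$
For $r>0$, let $O_r^\pm$ be the set of $(x,c)\in E$ such that $\pm(q_f(x,z)-c)>0$ for some $z\in A\cap(x,x+r)$. These sets are open in the compact space $E$.

Each $O_r^-$ is dense. Indeed, the points $x\in B_c$ that satisfy $f^{(n)}(x)<c$ and are limits of points of $A$ from the right are dense in $B_c$. Since $f$ is noncrossing, no pair belongs to all the sets $O^+_{1/i}\cap O^-_{1/i}$. By Baire's theorem, some $O_r^+$ is not dense. Hence there are $c_0<c_1<b$ and an open interval $J$ of length less than $r$, meeting $B_{c_0}$, such that
$$q_f(x,z)\le c\qquad\text{for }c\in[c_0,c_1]\text{ and }x<z\text{ in }B_c\cap J.\tag{3}$$

Choose $\alpha<\beta$ in $B_{c_0}\cap J$ with a point of $B_{c_0}$ between them. For $c\in[c_0,c_1]$, let $\mathcal G_c$ be the family of gaps of $B_c$ in $(\alpha,\beta)$. Suppose that $c<c'$, $L\in\mathcal G_c$, $L'\in\mathcal G_{c'}$ and $L'\subseteq L$. Almost everywhere, $f^{(n)}\ge c$ on $L\cap A$ and $f^{(n)}\ge c'$ on $L'\cap A$. Moreover, $f^{(n)}$ is bounded below, and the singular part of $df^{(n-1)}$ is nonnegative. Thus, on $L$,
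$$df^{(n-1)}-c\,dt\ \ge\ \big((c'-c)\mathbf 1_{L'}-C\,\mathbf 1_{L\setminus A}\big)\,dt.$$
Applying (2) and (3) to the endpoints of $L$, we obtain
$$(c'-c)\,|L'|^n\le C\,|L\setminus A|\,|L|^{n-1}.\tag{4}$$

We now average over $c$. Let $s<\sigma$ be an exponent for $A$, and take $s'\in(s,\sigma)$. Let $h\le\beta-\alpha$ be an integer power of 2, and let $D_h$ be the union of the gaps of $A$ of length at most $2h$. Then $|D_h|\le Ch^{1-s}$.

For $\xi\in h\mathbb Z$, let $T_{h,\xi}$ be the set of $c\in[c_0,c_1]$ for which $\xi$ lies in some $L\in\mathcal G_c$ with $h<|L|\le2h$. It is an interval, because the gaps containing $\xi$ are nested. By (4),
$$|T_{h,\xi}|\le Ch^{-1}\,|D_h\cap(\xi-2h,\xi+2h)|,$$
so $\sum_\xi|T_{h,\xi}|\le Ch^{-s}$. Every gap longer than $h$ meets $h\mathbb Z$. Therefore
$$\sum_{L\in\mathcal G_c}|L|^{s'}\le\sum_h(2h)^{s'}\sum_\xi\mathbf 1_{T_{h,\xi}}(c).$$
The integral of the right side over $[c_0,c_1]$ is at most $C\sum_hh^{s'-s}<\infty$. So the left side is finite for some $c$, and $B=\operatorname{cl}(B_c\cap(\alpha,\beta))$ is as required. □

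**Lemma 3.3** *If $f\in\mathcal M_n$ is noncrossing on $A\in\mathcal T(\sigma)$, then $f$ agrees with a member of $\mathcal L_n$ on some $B\in\mathcal T(\sigma)$, $B\subseteq A$.*

*Proof* After adding a multiple of $t^n$, we may assume that $\mu=df^{(n-1)}\ge0$. By Lemma 3.2, we may assume that $q_f(x,z)\le b$ for all $x<z$ in $A$, for some $b$. Passing to a piece near a density point, we may also assume that $A$ fills more than half of its convex hull.

For each gap $(\alpha,\beta)$ of $A$, remove the interval $(2\alpha-\beta,\beta)$. A set of positive measure remains, and its support belongs to $\mathcal T(\sigma)$ by Lemma 3.1. Let $B$ be a piece of this support whose diameter is smaller than its distance to $\max A$.

Take $x<x'$ in $B$ and put $h=x'-x$. Let $z$ be the least point of $A$ with $z\ge x'+h$. If $x'+h$ lies in a gap $(\alpha,\beta)$ of $A$, then $x'\le2\alpha-\beta$, so $\beta-\alpha<h$. Thus $z\le x'+2h$ in all cases. By (2),
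$$h^{n-1}\mu([x,x'])\le\int_x^z(z-t)^{n-1}d\mu\le b(3h)^n/n.$$
Consequently, $\mu|_B$ has a bounded density, and $\mu(L)\le C|L|$ for each gap $L$ of $B$.

On each such $L$, replace $\mu$ by the polynomial density of degree less than $n$ with the same moments of orders $0,\dots,n-1$. By scaling, this density is bounded by $C\mu(L)/|L|$. We obtain a bounded density on the convex hull of $B$, which we extend by zero. Integrate it $n$ times, with the initial data of $f$ at $\min B$. The result belongs to $\mathcal L_n$, and it equals $f$ on $B$ by Taylor's formula. □

**Lemma 3.4** *Let $f\in\mathcal L_n$ be noncrossing on $A\in\mathcal T(\sigma)$. After possibly replacing $f$ by $-f$ and $A$ by a subset in $\mathcal T(\sigma)$, we have, for almost every $x\in A$,*
$$q_f(x,z)\ge f^{(n)}(x)\qquad\text{for all }z\in A,\ z>x.\tag{5}$$

*Proof* Suppose not, and let $B\subseteq A$ be any member of $\mathcal T(\sigma)$. Since (5) fails for $-f$ on $B$, the points $x\in B$ with $q_f(x,z)>f^{(n)}(x)$ for some $z\in B$, $z>x$, form a set of positive measure. By continuity, $z$ may be taken in a countable dense subset of $B$. Hence there are $z\in B$, a rational $b$, and an open interval $J$ with $\sup J<z$, such that $q_f(\cdot,z)>b$ on $\operatorname{cl}J$ and $f^{(n)}<b$ on a subset of $B\cap J$ of positive measure.

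Lemma 3.2 now gives $B'\subseteq B\cap\operatorname{cl}J$ in $\mathcal T(\sigma)$, of arbitrarily small diameter, such that
$$q_f(x,z)>q_f(x,z')\qquad\text{for all }x<z'\text{ in }B'.$$
The same construction for $-f$ gives the reverse inequality.

Alternate the two constructions. We obtain nested sets $B_i$ shrinking to a point $x\in A$, and points $z_i\in B_i$ to the right of $B_{i+1}$. Among the numbers $c_i=q_f(x,z_i)$, each odd term exceeds all later terms, and each even term is smaller than all later terms. Thus $c=\inf_ic_{2i+1}$ lies strictly below all odd terms and strictly above all even terms. So $q_f(x,z_i)-c$ alternates in sign while $z_i\downarrow x$. This contradicts noncrossing. □

The next step is the only one at which $\sigma$ increases.

**Lemma 3.5** *Let $\sigma\le1/2$, $A\in\mathcal T(\sigma)$ and $f\in\mathcal L_n$. Suppose that* (5) *holds for almost every $x\in A$. Then $f$ agrees with a member of $\mathcal M_{n+1}$ on some $B\in\mathcal T(2\sigma)$, $B\subseteq A$.*

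*Proof* Let $A^*$ be the set of $x\in A$ at which $f^{(n)}(x)$ exists and (5) holds. By (2), for fixed $z\in A$ and almost every $t<z$,
$$\partial_tq_f(t,z)=\frac{n\,(q_f(t,z)-f^{(n)}(t))}{z-t}.$$
This is nonnegative on $A^*$ and at least $-C/(z-t)$ elsewhere. Integrating from $x$ towards $z$, we get
$$f^{(n)}(x)\le q_f(x,z)\le f^{(n)}(z)+C\int_{(x,z)\setminus A}\frac{dt}{z-t}\qquad(x<z\text{ in }A^*).\tag{6}$$

*Step 1: choice of $B$.* Let $s<\sigma$ be an exponent for $A$. Choose $\theta\in(0,1/2)$ with $s/\theta<2\sigma$; then $\theta>s$. Let $\nu$ be the finite measure with density $\theta(\beta-t)^{\theta-1}$ on each gap $I=(\alpha,\beta)$ of $A$, and zero elsewhere. Thus $\nu(I)=|I|^\theta$.

Let $[x_0,x_1]$ be the convex hull of $A$, and fix $\Lambda>\nu(\mathbb R)/|A|$. Following the rising sun construction, put
$$H(t)=\Lambda t-\nu([x_0,t]),\qquad B_0=\Big\{z\in[x_0,x_1]:H(z)=\max_{[x_0,z]}H\Big\}.$$
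Each component $L$ of $[x_0,x_1]\setminus B_0$ satisfies $\Lambda|L|\le\nu(L)$. Hence $|A\cap B_0|>0$. The function $H$ is concave on each gap $I$ of $A$, so $I$ meets at most two of these components. As $s/\theta<1$, it follows that
$$\sum_L|L|^{s/\theta}\le C\sum_I|I|^s<\infty.$$
By Lemma 3.1, $B=\operatorname{supp}(A\cap B_0)$ belongs to $\mathcal T(2\sigma)$. For $z\in B$ and $x_0\le x<z$,
$$\sum_I|I\cap(x,z)|^\theta=\nu((x,z))\le\Lambda(z-x).\tag{7}$$

In particular, $|(x,z)\setminus A|\le C(z-x)^2$. A dyadic decomposition shows that the integral in (6) is at most $C(z-x)$ when $z\in B$. So, for a suitable $C_0\ge0$, the function $\eta(t)=f^{(n)}(t)+C_0t$ satisfies
$$\eta(x)\le\eta(z)\qquad(x\in A^*,\ z\in B\cap A^*,\ x<z).\tag{8}$$

Extend $\eta|_{B\cap A^*}$ to a bounded nondecreasing function $\psi$ on $\mathbb R$. It has countably many discontinuities. Removing very small intervals around them and applying Lemma 3.1, we may assume that $\psi$ is continuous at every point of $B$.

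*Step 2: approximation on the gaps.* Let $L=(\alpha,\beta)$ be a gap of $B$. For $t\in L$, put
$$\psi_L(t)=\sup\big(\{\psi(\alpha)\}\cup\{\eta(x):x\in A^*\cap(\alpha,t]\}\big).$$
Points of $B\cap A^*$ accumulate at $\alpha$ from the left and at $\beta$ from the right. By (8), the nondecreasing function $\psi_L$ takes its values in $[\psi(\alpha),\psi(\beta)]$. By (6), including its limit as $x\uparrow\alpha$,
$$0\le\psi_L(t)-\eta(t)\le C\int_{(\alpha,t)\setminus A}\frac{d\tau}{t-\tau}\qquad(t\in L\cap A^*).$$
Both functions are bounded independently of $L$. Hence, almost everywhere on $L$,
$$|\eta(t)-\psi_L(t)|\le C\sum_{I\subseteq L}\min\Big\{1,\frac{|I|}{\operatorname{dist}(t,I)}\Big\},$$
where $I$ runs over gaps of $A$. Integrating, and using $2\theta<1$ and (7), we find
$$\int_L|\eta-\psi_L|\le C\sum_{I\subseteq L}|I|\Big(1+\log\frac{|L|}{|I|}\Big)\le C\sum_{I\subseteq L}|I|^{2\theta}\le C|L|^2.\tag{9}$$

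*Step 3: extension.* Approximating in $L^1(L)$, we may keep the bound $C|L|^2$ in (9) and assume that $\psi_L$ is continuous and nondecreasing on $[\alpha,\beta]$, with end values $\psi(\alpha)$ and $\psi(\beta)$.

There is a unique polynomial $p_L=(t-\alpha)(\beta-t)P(t)$, with $\deg P<n$, having the same moments of orders $0,\dots,n-1$ on $L$ as $\eta-\psi_L$. By (9) and scaling, $|p_L'|\le C$ on $L$.

Define $\tilde\eta=\psi$ on $B$ and $\tilde\eta=\psi_L+p_L$ on each gap, and extend it by constants. Then $\tilde\eta$ is the sum of a continuous nondecreasing function and a Lipschitz function. It equals $\eta$ almost everywhere on $B$, and it has the same first $n$ moments as $\eta$ on every gap. Integrate $\tilde\eta(t)-C_0t$ a total of $n$ times, with the initial data of $f$ at $\min B$. This gives a member of $\mathcal M_{n+1}$ equal to $f$ on $B$. □

*Proof of Theorem 3.1* Suppose that $\dim R_m(g)<\sigma=2^{1-m}$. Then $\mathcal H^s(R_m(g))=0$ for some $s\in(0,\sigma)$. By Lemma 3.1, applied to a compact subinterval, there is $A\in\mathcal T(\sigma)$ disjoint from $R_m(g)$.

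The function $g$ is noncrossing on $A$. Otherwise, by the intermediate value theorem, $g$ would equal a polynomial along a sequence decreasing to some $x\in A$, and then $x\in R_m(g)$.

In particular, $A$ is covered by the closed sets
$$\{x\in A:\pm(g(z)-g(x))\ge0\text{ for all }z\in A\cap(x,x+1/i)\},\qquad i\ge1.$$
By Baire's theorem, $g$ is monotone on a piece $A_1$ of $A$. Linear interpolation across the gaps shows that $g$ or $-g$ agrees on $A_1$ with a member of $\mathcal M_1$.

Suppose that $n<m$ and that $g$ or $-g$ agrees with a member of $\mathcal M_n$ on $A_n\in\mathcal T(2^{n-1}\sigma)$, where $A_n\subseteq A$. Since $2^{n-1}\sigma\le1/2$, Lemmas 3.3, 3.4 and 3.5 give the same statement for $n+1$.

Thus $g$ or $-g$ agrees with some $f\in\mathcal M_m$ on a set $A_m\subseteq A$ of positive measure. Almost every $x\in A_m$ is a limit of points of $A_m$ from the right, and is a point where $f^{(m)}$ exists. Such a point belongs to $R_m(g)$, a contradiction.

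If $g$ is convex, argue with $\sigma=2^{2-m}$, and choose $A$ also to avoid the countably many corners of $g$. On each gap of $A$, the mean of $g'$ lies strictly between its end values, unless these coincide. We can therefore replace $g'$ there by a continuous nondecreasing function with the same end values and the same integral. So $g$ agrees on $A$ with a member of $\mathcal M_2$, and the induction starts at $n=2$. □

We next show that the halving at each order really occurs.

**Theorem 3.2** (i) *For every $m\ge2$, there is a periodic $g\in C^1(\mathbb R)$ with $\dim R_m(g)=2^{1-m}$.*

(ii) *For every $m\ge3$, there is a convex $g\in C^2(\mathbb R)$, with bounded derivative, such that $\dim R_m(g)=2^{2-m}$.*

The building block raises the $n$th derivative on an interval of length $\ell$, except on subintervals of length about $\ell^2$.

**Lemma 3.6** *Let $n\ge2$ and $0<\delta\le1$. Let $Q$ be an open interval of length $\ell\le1/2$, and let $\chi\in C_c^\infty(Q)$ satisfy $\chi\ge0$ and $|\chi^{(i)}|\le C_1\ell^{-i}$ for $0\le i\le n$. Then there are $b\in C_c^\infty(Q)$ and at most $3/\delta$ disjoint open subintervals of $Q$, called its children, each of length at most $2\ell^2\log(1/\ell)$, such that:*

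(a) *$0\le b\le C\delta\ell^n$, and $|b^{(i)}|\le C\delta/\log(1/\ell)$ for $i\le n-1$;*

(b) *if $x\in Q$ lies in no child, then $b^{(n)}(x)\ge\chi(x)-C\delta$, and $q_b(x,z)\ge-C\delta$ for all $z>x$.*

*The constant $C$ depends only on $n$ and $C_1$.*

*Proof* Let $\mathsf B_j$ denote the Bernoulli polynomials. Let $p_0$ be the 1-periodic function equal on $[0,1)$ to
$$\frac{\mathsf B_n}{n!}-\frac{2\,\mathsf B_{n-1}}{(n-1)!}+C_2,$$
with $C_2$ so large that $p_0\ge0$. Up to an affine function, its distributional derivative of order $n-2$ is
$$w(t)=\tfrac12(\tau^2-\tau)+2\lfloor t\rfloor,\qquad\tau=t-\lfloor t\rfloor.$$
To the right of any $x\notin\mathbb Z$, the function $w$ lies above its tangent at $x$. It suffices to check this for $0<x<1$. Convexity handles $z<1$, and for $z\ge1$,
$$w(z)-w(x)\ge2\lfloor z\rfloor-\tfrac18\ge\tfrac z2\ge w'(x)(z-x).$$
Integrating $n-2$ times, we see that $p_0$ lies, to the right of $x$, above its Taylor polynomial of degree $n-1$ at $x$.

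Put $\kappa=\ell\log(1/\ell)<1/2$. Let $p$ be the convolution of $p_0$ with a standard mollifier supported in $[-\kappa/2,\kappa/2]$. Then $p\ge0$, $|p^{(i)}|\le C$ for $i\le n-2$, and $|p^{(n-1)}|\le C/\kappa$. If $\operatorname{dist}(x,\mathbb Z)\ge\kappa$, then
$$|p^{(n-1)}(x)|\le C,\qquad p^{(n)}(x)=1,\qquad q_p(x,\cdot)\ge0.$$

Set $\rho=\delta\ell$, $\tilde p(t)=\rho^np(t/\rho)$ and $b=\chi\tilde p$. The children are the nonempty sets $Q\cap(\rho(j-\kappa),\rho(j+\kappa))$, $j\in\mathbb Z$. Leibniz's rule gives (a).

For (b), write $\tilde p=T+R$, where $T$ is the Taylor polynomial of degree $n-1$ at $x$. On $Q$ we have $|T^{(i)}|\le C\delta\ell^{n-i}$ for $i<n$. Thus $|(\chi T)^{(n)}|\le C\delta$ on $\mathbb R$. The function $\chi R$ is nonnegative to the right of $x$. Its derivatives of order less than $n$ vanish at $x$, and its $n$th derivative there is $\chi(x)$. This proves (b). □

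*Proof of Theorem 3.2* (i) *Construction.* Fix a Whitney partition of unity $(\chi_Q)$ on $(0,1)$; see [18, Chap. VI]. The open intervals $Q$ form a locally finite cover of $(0,1)$ with bounded overlap, and
$$0\le\chi_Q\in C_c^\infty(Q),\qquad|\chi_Q^{(i)}|\le C|Q|^{-i}\ \ (i\le m),\qquad\operatorname{dist}(Q,\{0,1\})\ge|Q|.$$
Also, $\sum|Q|^s<\infty$ for all $s>0$. Transport this system affinely to every bounded open interval.

For each *generation* $k\ge1$, put $\delta_k=2^{-k}$ and $N_k=2^{k^2}$. The *zones of order $m$* are the intervals $(i/N_k,(i+1)/N_k)$, $0\le i<N_k$. Given a zone of order $n\ge2$, apply Lemma 3.6, with this $n$ and $\delta=\delta_k$, to each of its Whitney intervals $Q$. We say that $Q$ and the resulting *block* $b_Q$ have order $n$. The children of these intervals are the zones of order $n-1$.

Within a generation, all these intervals have overlap bounded in terms of $m$. For $s>0$ and $1<\gamma<2$, the zones $J$ of generation $k$ satisfy
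$$\sum_{\text{order }n-1}|J|^{s/\gamma}\le C_{s,\gamma}\,\delta_k^{-1}\sum_{\text{order }n}|J|^s.$$
Starting with any $s>1$, we obtain
$$\sum_{\text{order }1}|J|^{s\gamma^{1-m}}\le C_{s,\gamma}\,\delta_k^{1-m}N_k^{1-s}.$$
The right side is summable in $k$. Let $E$ consist of the countably many endpoints of zones and of the points lying in zones of order 1 for infinitely many generations. Letting $s\downarrow1$ and $\gamma\uparrow2$ gives $\dim E\le2^{1-m}$.

Each generation has only finitely many Whitney intervals longer than a given positive number. By (a) and bounded overlap, the series of all blocks of order $n$, and each of its subseries, converges in $C^{n-1}(\mathbb R)$. So the sum $g$ of all blocks is $C^1$ and vanishes outside $(0,1)$.

*Claim.* For every $x\in(0,1)\setminus E$, there are $j\in\{2,\dots,m\}$ and a polynomial $P$ such that, as $h\to0^+$,
$$g(x+h)=P(h)+r(h),\qquad r(h)=o(h^{j-1}),\qquad r(h)/h^j\to+\infty.\tag{10}$$

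Let $j$ be the least order such that $x$ lies in zones of order $j$ for infinitely many generations. Then $2\le j\le m$. Choose $k_0$ so that $x$ lies in no zone of order less than $j$ and generation $k\ge k_0$.

Since $x$ is not an endpoint of a zone, descending induction on the order shows that the zones and Whitney intervals of each generation form a locally finite family at $x$. The generations $k<k_0$ therefore contribute a function that is smooth near $x$. We split the remaining blocks into three groups.

The blocks of order greater than $j$ have a sum of class $C^j$.

The blocks of order $j$ have a sum $f\in C^{j-1}$, and $q_f(x,z)=\sum q_{b_Q}(x,z)$, with quotients of order $j$. Terms with $x\notin Q$ are nonnegative. In generation $k$, there are boundedly many terms with $x\in Q$. By (b), each of them is at least $-C\delta_k$, and its limit as $z\downarrow x$ is at least $\chi_Q(x)-C\delta_k$. In infinitely many generations $\sum_Q\chi_Q(x)\ge1$. Fatou's lemma gives $q_f(x,z)\to+\infty$.

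The blocks of order less than $j$ have a nonnegative sum, and it remains to show that this sum is $o(h^{j-1})$ at $x+h$. Suppose that $x+h\in Q$, where $Q$ has order $n\in\{2,\dots,j-1\}$. Let $Q^*\supseteq Q$ be its ancestor of order $j-1$, with $Q^*=Q$ if $n=j-1$. The zone of $Q^*$ does not contain $x$, so $h\ge|Q^*|$. If a Whitney interval $Q'$ of order $i\ge2$ lies in a child of $Q''$, then
$$|Q'|^i\le C|Q''|^{3i/2}\le C|Q''|^{i+1}.$$
Hence $|Q|^n\le C|Q^*|^{j-1}\le Ch^{j-1}$. By (a), the contribution of generation $k$ is at most $C\delta_kh^{j-1}$. By local finiteness, it vanishes for small $h$. Dominated convergence completes the proof of the claim.

A point satisfying (10) is not in $R_m(g)$. Indeed, if $r(h_i)=P_1(h_i)+o(h_i^m)$ for a polynomial $P_1$, then the coefficients of $P_1$ of degree less than $j$ vanish. Thus $r(h_i)=O(h_i^j)$, contrary to (10). Extend $g$ periodically. The reverse inequality for the dimension is Theorem 3.1.

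(ii) Let $g_0$ be the function of (i) for the order $m-1$, and let $g_1$ be a primitive of $g_0$. Integration preserves (10), with $j+1$ in place of $j$. Multiplication by a positive smooth function and addition of a smooth function also preserve (10). For large $C$, the function
$$g(x)=\exp(-x^2)\,g_1(x)+C\sqrt{1+x^2}$$
is convex, of class $C^2$, and has bounded derivative. It satisfies $\dim R_m(g)\le2^{2-m}$, and Theorem 3.1 gives equality. □

## 4 Variational Sets of Perturbation Maps

When $U$ and $Y$ are finite dimensional, put $N=\dim U+\dim Y-1$. By Lemma 2.1, $\operatorname{gr}S$ is then a topological manifold of dimension $N$.

**Theorem 4.1** *Assume* (A). *Let $(d,a)$ be a direction with $a\in Z$, and let $m\ge1$.*

(i) *Let $u\in U$ and $z\in Z$, and let $J$ be a nonempty open interval with $u+Jd\subseteq\Omega$. The numbers $t\in J$ for which*
$$\big(u+td,\ z+ta+\varphi(u+td,z+ta)e\big)\in\mathcal R_m(d,a)$$
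*form a set of dimension at least $2^{1-m}$.*

(ii) *If $U$ and $Y$ are finite dimensional, then every nonempty relatively open set $O\subseteq\operatorname{gr}S$ satisfies*
$$\dim\big(O\cap\mathcal R_m(d,a)\big)\ge N-1+2^{1-m}.$$

(iii) *If $\operatorname{gr}(F+K)$ is convex and $m\ge2$, both assertions hold with $2^{2-m}$ in place of $2^{1-m}$.*

*Proof* The function $g(t)=\varphi(u+td,z+ta)$ is continuous, and it is convex in case (iii). If $t\in R_m(g)$, then
$$g(t+h_i)=g(t)+c_1h_i+\dots+c_mh_i^m+o(h_i^m)$$
for some $h_i\to0^+$. By Lemma 2.1, this is (1), with $v_1=a+c_1e$, $v_j=c_je$ for $j\ge2$, and $u_i=u+(t+h_i)d$. So Theorem 3.1 gives (i) and its convex version.

The linear projection along $e$ maps $O$ onto an open subset of $U\times Z$. Let $E$ be the image of $O\cap\mathcal R_m(d,a)$. If $s>0$ and $\mathcal H^{N-1+s}(E)=0$, then almost every line parallel to $(d,a)$ meets $E$ in an $\mathcal H^s$-null set [19, Theorem 7.7]. By (i), this is impossible for $s<2^{1-m}$, and in the convex case for $s<2^{2-m}$. Projections do not increase dimension. □

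**Theorem 4.2** *Let $U$ and $Y$ be finite dimensional, $K$ pointed, $(d,a)$ a direction, and $m\ge2$. There is a map $F$ on $U$ satisfying* (A), *with $F=G=S$ and $\varphi\in C^1$, such that*
$$\dim\mathcal R_m(d,a)=N-1+2^{1-m}.$$
*For $m\ge3$, there is also such a map with $\varphi$ convex and $C^2$, for which this dimension is $N-1+2^{2-m}$.*

*In both cases, if $a\notin\mathbb Re$, then outside a subset of $\operatorname{gr}S$ of the stated dimension,*
$$V^m(S,u_0,y_0,v_1,\dots,v_{m-1})=\emptyset$$
*for all $v_1\in a+\mathbb Re$ and all $v_2,\dots,v_{m-1}\in Y$.*

*Proof* Assume $a\in Z$. Choose a linear functional $\xi$ on $U\times Z$ with $\xi(d,a)=1$, depending only on $z$ if $a\ne0$. With $g$ from Theorem 3.2, put
$$\varphi=\varepsilon\,g\circ\xi,\qquad F(u)=\{z+\varphi(u,z)e:z\in Z\}.\tag{11}$$
There is $c>0$ such that $z+te\in K$ implies $t\ge c\|z\|$. For small $\varepsilon>0$, the function $\varphi$ is $(c/2)$-Lipschitz. Then $F(u)+K=\{z+te:t\ge\varphi(u,z)\}$, and distinct points of $F(u)$ are incomparable. So (A) holds and $F=G=S$.

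Let $\Sigma$ be the part of $\operatorname{gr}S$ lying over $\xi^{-1}(R_m(g))$. Its dimension is $N-1+\dim R_m(g)$. Suppose that (1) holds with $v_1\in a+\mathbb Re$, and that either $u_i=u_0+t_id$ or $a\ne0$. Let $z_i$ and $z_0$ be the $Z$-components of the points in (1) and of $y_0$. Put $x=\xi(u_0,z_0)$. Then, for some numbers $b_j$,
$$h_i:=\xi(u_i,z_i)-x=t_i+b_2t_i^2+\dots+b_mt_i^m+o(t_i^m).$$
Thus $h_i\to0^+$, and $t_i$ is a polynomial in $h_i$ up to $o(h_i^m)$. Applying $\lambda$ to (1) shows that $g(x+h_i)$ is a polynomial in $t_i$ up to $o(t_i^m)$. Hence $x\in R_m(g)$, that is, $(u_0,y_0)\in\Sigma$. Together with Theorem 4.1, this proves all the assertions. □

At second order, the bound cannot be improved even if the direction may be chosen freely at each point.

**Example 4.1** (all nonzero directions can fail almost everywhere) Let $U,Y$ be finite dimensional, let $K$ be pointed, and identify $Z$ with $\mathbb R^n$, where $n\ge1$. Put
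$$a_j=(1,j^{-1},\dots,j^{1-n}),\qquad w_j=j^{2n+1}4^{-j},$$
for all $j$ beyond an index from which $w_j<2^{-j}$. Consider the open intervals of length $w_j$ centered at the points of $2^{-j}\mathbb Z$. Choose a smooth function $s_j$, with $s_j(0)=0$ and $0\le s_j'\le j^{-2}$, that rises by $w_j/(2j^2)$ on each of these intervals and has zero derivative elsewhere. Then
$$g(z)=\sum_js_j(\langle a_j,z\rangle)$$
is $C^1$ with bounded gradient. Define $F=G=S$ as in (11), with $\varphi(u,z)=\varepsilon g(z)$.

Let $E$ be the set of $z$ for which $\langle a_j,z\rangle$ lies in one of the chosen intervals for infinitely many $j$. Within a fixed ball, the $j$th condition defines a set covered by $C2^jw_j^{1-n}$ balls of radius $w_j$. Hence $\dim E\le n-1/2$.

Take $z\notin E$ and $v\ne0$. There are $j_1$ and $c>0$ such that, for $j\ge j_1$, we have $s_j'(\langle a_j,z\rangle)=0$, the numbers $\langle a_j,v\rangle$ have one sign, and $|\langle a_j,v\rangle|\ge cj^{1-n}$. The increments of these terms between $z$ and $z+tv$ therefore all have one sign.

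For small $t>0$, let $j\ge j_1$ be least with $ctj^{1-n}\ge2^{1-j}$. Then $t\le Cj^{n-1}2^{-j}$, and the $j$th increment has modulus at least $w_j/(2j^2)\ge jt^2/C$. Also $j\to\infty$ as $t\to0^+$. The terms before $j_1$ are smooth, so
$$t^{-2}\,|g(z+tv)-g(z)-t\langle\nabla g(z),v\rangle|\to\infty.\tag{12}$$

Suppose that (1) holds at the point over $z$, with $m\ge2$ and $v_1=v+c_1e\ne0$, where $v\in Z$. As $g$ is Lipschitz,
$$\varepsilon\big(g(z+t_iv)-g(z)\big)=c_1t_i+O(t_i^2).$$
This forces $c_1=\varepsilon\langle\nabla g(z),v\rangle$ and $v\ne0$, contrary to (12).

Thus all variational sets of order $m\ge2$ with $v_1\ne0$ are empty outside a set of dimension at most $N-1/2$. By Theorem 4.1, no smaller dimension is possible.

**Example 4.2** (the profile is needed) Theorem 4.1 has no analogue for Pareto frontiers of arbitrary codimension. We distribute frequencies among coordinates, as in [20]. Define $\gamma:[0,1]\to\mathbb C^M$ by
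$$\gamma_j(x)=\sum_{l\ge1,\ l\equiv j\ (\mathrm{mod}\ M)}2^{-3l/2}\exp(\mathrm i\,2^lx),\qquad j=1,\dots,M.$$
This curve is $C^1$. For an increment $h$, the first-order remainder of the $l$th term has modulus comparable to
$$|h|^{3/2}\min\{|2^lh|^{1/2},|2^lh|^{-1/2}\}.$$
Choose $l$ with $1\le|2^lh|<2$. The other terms in the same coordinate contribute at most $C2^{-M/2}|h|^{3/2}$. So, for a large fixed $M$ and all small $h$,
$$\|\gamma(x+h)-\gamma(x)-h\gamma'(x)\|\ge|h|^{3/2}/C.$$

Let $K$ be pointed and $\dim Y=2M+2$. Let $F(u)$ be the graph of $\gamma$, placed in $Z$, for every $u$. Then (A) holds and $G=\operatorname{WMin}_KF=F$. As in Example 4.1, $V^2(G,u_0,y_0,v_1)=\emptyset$ for all $v_1\ne0$, now at every point of the frontier.

## 5 Applications to Constrained Vector Optimization

Let $W$ be a normed decision space, and consider the problem
$$\operatorname{Min}_K\ f(x,u)\quad\text{subject to }x\in X(u),$$
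where $f:W\times\Omega\to Y$ and $X:\Omega\rightrightarrows W$. Put $F(u)=f(X(u),u)$, and define $G$ and $S$ as in Sect. 2.

**Theorem 5.1** *Let $U$ and $Y$ be finite dimensional, let $f$ be continuous, and let $X$ be Hausdorff continuous with nonempty compact values. Let $m\ge1$.*

(i) *For every direction $(d,a)$, the set $\mathcal R_m(d,a)$ has dimension at least $N-1+2^{1-m}$ in each nonempty relatively open subset $O$ of $\operatorname{gr}S$.*

(ii) *If such a set $O$ is contained in $\operatorname{gr}G$, then the expansion* (1) *holds with $G$ in place of $S$ at every point of $O\cap\mathcal R_m(d,a)$.*

(iii) *Let $\dim Y=2$, and suppose that $G(u_0)$ contains a connected set with more than one point. Then the points $y_0\in G(u_0)$ at which $V^m(G,u_0,y_0,v_1,\dots,v_{m-1})$ contains some $v_m$, with $v_1\ne0$, form a set of dimension at least $2^{1-m}$.*

*Proof* The map $F$ has nonempty compact values and is upper and lower semicontinuous. It is therefore Hausdorff continuous, and (A) holds. Theorem 4.1 gives (i).

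For (ii), the points of $\operatorname{gr}S$ occurring in (1) converge to $(u_0,y_0)$, so they eventually lie in $O$.

For (iii), note that $G(u_0)\subseteq S(u_0)$ and that $S(u_0)$ is a continuous graph over the line $Z$. The connected set thus contains a relatively open arc of $S(u_0)$. Apply Theorem 4.1(i) to this arc, with $d=0$ and $a\in Z\setminus\{0\}$. □

**Remark 5.1** Theorem 5.1 complements Theorems 5.1–5.3 of [1]. Those results give formulas for variational sets, or for their minima, at a given point. They require calmness, uniqueness of the decision, proto variations and a finite-dimensional decision space. None of these conditions is needed for the existence statement above. For $Y=\mathbb R$, part (i) applies to the ordinary optimal value function along every prescribed direction of perturbation.

## 6 Conclusion

Under assumption (A), with a solid ordering cone and finite-dimensional parameter and objective spaces, the weak frontier of the profile has $m$th-order variations in every prescribed direction on a set of codimension at most $1-2^{1-m}$. For a convex graph and $m\ge2$, the codimension is at most $1-2^{2-m}$. Both bounds are attained when the cone is pointed. Higher-order variations therefore exist densely on such frontiers, although they may be absent almost everywhere.

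Two questions are not settled here. If the direction may vary with the point, we have determined the optimal dimension for continuous problems only through order two. Also, our results give nonemptiness of the variational sets, but not the existence of their minima.
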